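# Characterizing Nonemptiness and Norm Compactness of Weakly Efficient Sets under Generic Linear Perturbations: The Critical Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yang, and Teo characterized by level-boundedness the convex cone-constrained vector problems in $R^n$ whose weakly efficient set is nonempty and compact. We study how far convexity and finite dimension can be removed when one generic linear functional is subtracted from all $l$ objectives. Let the decision space be reflexive, with a dual that is asymptotically uniformly smooth of power type $q>1$. Let the feasible set be closed, and let the objectives be lower semicontinuous and bounded below on bounded sets. Suppose that $l<q$, or that the problem is convex and $l<2q-1$. Then, generically, the weakly efficient set is nonempty and norm compact if and only if each objective is level-bounded on the feasible set. Both bounds on $l$ are exact in $\ell_p$ and $L_p$, $1<p<\infty$, except that the convex case $l=2$, $p=3$ is left open. In an infinite-dimensional Hilbert space, the generic characterization holds for all convex problems exactly when $l\le2$. For convex problems with $l<2q-1$ and a Slater point, we deduce generic norm convergence, along subsequences, of penalty methods.

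**Key Words.** Vector optimization, cone constraints, weakly efficient solutions, generic well-posedness, penalty methods.

## 1. Introduction and Preliminaries

Let $\mathcal X$ be a real Banach space, and let $K$ be a closed convex cone in a normed space $Y$, with dual cone $K^*$. We order $R^l$ componentwise and write $e=(1,\dots,1)$ and $t_+=\max\{t,0\}$. The Euclidean norm is $|\cdot|$. Compactness and convergence refer to the norm topology unless stated otherwise. The problem under study is

$$\text{(P)}\qquad \min\ f(x),\quad\text{s.t. } x\in X,\quad g(x)\in-K.$$

The following assumptions are in force throughout. The set $X\subset\mathcal X$ is closed. Each component of $f:X\to R^l$ is lower semicontinuous (lsc) and bounded below on bounded sets. The map $g:X\to Y$ is such that $\mu\circ g$ is lsc for all $\mu\in K^*$. For $v\in K$, put

$$X_v=\{x\in X: g(x)\in v-K\}.$$

The feasible set $X_0$ is closed, and we assume it nonempty. We call (P) *convex* if $X$ and the $f_i$ are convex and $g$ is $K$-convex. A *Slater point* is an $x_0\in X$ with $g(x_0)\in-\operatorname{int}K$.

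For $w\in\mathcal X^*$, let $(\mathrm P^w)$ be (P) with the objective $f^w(x)=f(x)-w(x)e$. For $\delta\ge0$, set

$$W_\delta(w)=\{x\in X_0:\ \min_i\,[f_i^w(x)-f_i^w(y)]\le\delta,\ \forall y\in X_0\}.$$

These sets are closed. The set of weakly efficient solutions of $(\mathrm P^w)$ is $\mathrm{WE}(w)=W_0(w)=\bigcap_{\delta>0}W_\delta(w)$. A function is *level-bounded* on a set if all its sublevel sets in that set are bounded. A property is *generic* if it holds outside a meager set.

**Definition 1.1.** $(\mathrm P^w)$ is *well posed* if $W_\delta(w)\neq\emptyset$ for all $\delta>0$, and every sequence $x_k\in W_{\delta_k}(w)$ with $\delta_k\to0$ has a convergent subsequence.

In that case the limits lie in $\mathrm{WE}(w)$, which is therefore nonempty and compact.

**Definition 1.2.** Let $1<q<\infty$. The space $\mathcal X$ has *property* $(S_q)$ if it is reflexive and, after an equivalent renorming, there is a constant $C$ such that

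$$\limsup_k\|w+h_k\|^q\le\|w\|^q+C\limsup_k\|h_k\|^q \tag{1}$$

for all $w\in\mathcal X^*$ and all weakly null sequences $\{h_k\}\subset\mathcal X^*$.

This is a form of asymptotic uniform smoothness of power type $q$ for the dual. Our main examples are as follows, with $1<p<\infty$ and $p'=p/(p-1)$.

(i) $R^n$ has $(S_q)$ for every $q$.

(ii) Hilbert spaces have $(S_2)$, and $\ell_p$ has $(S_{p'})$. Here (1) holds with $C=1$.

(iii) $L_p[0,1]$ has $(S_q)$ with $q=\min\{p',2\}$. Indeed, its dual satisfies $\|w+h\|^q\le\|w\|^q+J_w(h)+C\|h\|^q$ with $J_w$ linear and continuous (Ref. 1).

For convex problems in $R^n$, characterizations of the nonemptiness and compactness of $\mathrm{WE}(0)$ go back to Deng (Ref. 2) and to Huang and Yang (Ref. 3). Huang, Yang, and Teo (Ref. 4, Theorem 2.1) proved that this property holds if and only if every $f_i$ is level-bounded on every $X_v$. More general ordering cones and set-valued objectives were treated in Refs. 5–6, still with finitely many variables. For nonconvex problems in $R^n$, Ref. 7 gives a sufficient asymptotic condition that persists under small linear perturbations. In infinite dimensions, Refs. 8–9 deal with nonemptiness and boundedness. For $l=1$, generic well-posedness of coercive problems is classical (Stegall, Ref. 10). Vector variational principles, such as those of Ref. 11, produce an efficient point of a perturbed problem but do not control the whole solution set.

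Some perturbation is needed once convexity or finite dimension is dropped. The zero function on the unit ball of $\ell_2$ is level-bounded, yet its solution set is not compact. The functions $\sum_k x_k^2/k^2$ on $\ell_2$ and $x^2/(1+x^2)$ on $R$ have unique minimizers, yet they are not level-bounded. Moreover, scalar theory handles only countably many scalarizations at a time, whereas $\mathrm{WE}(w)$ involves a continuum of them.

In this paper, we prove the characterization for generic $w$ under the hypothesis

**(H)** $\mathcal X$ has $(S_q)$, and either $l<q$, or (P) is convex and $l<2q-1$.

In general, level-boundedness is taken on $X_0$. For convex problems with a Slater point, it may be taken on the sets $X_v$. We then show that the bounds in (H) are exact for the infinite-dimensional spaces in (ii) and (iii), leaving open only the convex case $l=2$, $p=3$. Finally, we treat penalty methods. We know of no earlier result that ties the compactness of weakly efficient sets to the number of objectives in this way.

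The idea of comparing the dimension of a parameter set with a power type of asymptotic smoothness comes from the differentiability theory of Lindenstrauss, Preiss, and Tišer (Ref. 12). The factor 2 gained from convexity is the one familiar from the approximation of convex bodies (Ref. 13). We shall use the Borwein–Preiss principle in the following form.

**Lemma 1.1** (Ref. 14). Let $\varphi$ be a proper lsc function on a Banach space. Let $q\ge1$ and $\eta,\lambda>0$, and suppose that $\varphi(w_0)<\inf\varphi+\eta$. Then there exist $\bar w$ with $\|\bar w-w_0\|<\lambda$, a bounded sequence $\{w_j\}$, and numbers $\mu_j\ge0$ with sum 1, such that $\bar w$ minimizes $\varphi+\eta\lambda^{-q}\sum_j\mu_j\|\cdot-w_j\|^q$.

## 2. Generic Characterization of Nonemptiness and Compactness

Let $\Omega$ be the set of those $w\in\mathcal X^*$ for which there are $a>0$ and $b\in R$ with

$$f_i^w(x)\ge a\|x\|-b,\qquad \forall x\in X_0,\ i=1,\dots,l. \tag{2}$$

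The set $\Omega$ is open and convex, and $a,b$ can be chosen uniformly on a small ball around each of its points. Put

$$G=\{w\in\Omega: (\mathrm P^w)\text{ is well posed}\}.$$

**Proposition 2.1.** $G$ is a $G_\delta$ set.

**Proof.** For $w\in\Omega$ and $\delta>0$, the set $W_\delta(w)$ contains the $\delta$-minimizers of $f_1^w$, so it is nonempty. Let $O_n$ consist of the $w\in\Omega$ for which some $W_\delta(w)$, $\delta>0$, is covered by finitely many balls of radius $1/n$. If $w\in\bigcap_nO_n$, each sequence in Definition 1.1 is totally bounded. If $w\in\Omega\setminus O_n$, we can choose $x_k\in W_{1/k}(w)$ with mutual distances at least $1/n$. Hence $G=\bigcap_n O_n$.

To see that $O_n$ is open, let $w\in O_n$ and fix $y_0\in X_0$. Take a ball $U$ around $w$ on which (2) holds uniformly. If $w'\in U$ and $x\in W_1(w')$, then $f_i^{w'}(x)\le f_i^{w'}(y_0)+1$ for some $i$. By (2), this bounds $\|x\|$, then $f_i^w(x)$, and then the norm of every $y\in X_0$ with $f^w(y)\le f^w(x)$. Let $\rho$ be a bound for these norms, independent of $w'$ and $x$.

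For such $x,y$, replacing $w$ by $w'$ changes $f_j^w(x)-f_j^w(y)$ by at most $2\rho\|w-w'\|$. Therefore

$$W_{\delta/2}(w')\subset W_\delta(w)\qquad\text{if } 0<\delta\le1,\ w'\in U,\ 4\rho\|w-w'\|\le\delta.$$

So $O_n$ is open. □

The next proposition is the main step. We average the optimal values of all scalarizations into one function of $w$. Noncompactness for a single scalarization then makes this function decrease faster than Lemma 1.1 allows.

**Proposition 2.2.** Under (H), $G$ is dense in $\Omega$.

**Proof.** Put $\beta=2$ if (P) is convex and $\beta=1$ otherwise. Then (H) gives

$$1+(l-1)/\beta<q. \tag{3}$$

*Step 1. An averaged value function.* For nonempty $I\subset\{1,\dots,l\}$ and $y\in R^I$, define

$$\theta_I(y)=\max_{i\in I}y_i\quad\text{if }\beta=1,\qquad \theta_I(y)=\log\sum_{i\in I}\exp y_i\quad\text{if }\beta=2.$$

In both cases, $\theta_I$ is 1-Lipschitz and $\theta_I(y-te)=\theta_I(y)-t$. With $f_I=(f_i)_{i\in I}$, set

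$$\sigma_I(w,z)=\inf_{x\in X_0}\theta_I(f_I^w(x)-z)=\inf_{x\in X_0}[\theta_I(f_I(x)-z)-w(x)].$$

This function is concave and weakly upper semicontinuous in $w$.

Fix $w_0\in\Omega$ and an open ball $U$ around it on which (2) holds uniformly. For $w\in U$, the function $\sigma_I(w,\cdot)$ is 1-Lipschitz, and

$$|\sigma_I(w,z)|\le c_0+|z| \tag{4}$$

with a constant $c_0$. Let $\nu_I$ be the standard Gaussian measure on $Z_I=\{z\in R^I:\sum_i z_i=0\}$; it is a point mass if $|I|=1$. Define

$$V(w)=\sum_{I}\int_{Z_I}\sigma_I(w,z)\,d\nu_I(z).$$

Being concave and bounded on $U$, the function $V$ is continuous there.

Restrict $V$ to a closed ball in $U$ with center $w_0$ and arbitrarily small radius $\lambda$, and extend it by $+\infty$. Lemma 1.1, with $\eta$ large, gives a point $\bar w$ interior to this ball. By (1) and the Fatou lemma for the series in Lemma 1.1, there is a constant $C_1$ such that

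$$\liminf_kV(\bar w+tu_k)\ge V(\bar w)-C_1t^q \tag{5}$$

for all small $t>0$ and all weakly null $\{u_k\}$ with $\|u_k\|\le1$. We show that $\bar w\in G$.

*Step 2. A noncompact sequence.* Suppose that $x_k\in W_{\delta_k}(\bar w)$, $\delta_k\to0$, and that $\{x_k\}$ has no convergent subsequence. The sequence is bounded, as in Proposition 2.1. By reflexivity, we may assume that it converges weakly to some $\bar x$, with $\inf_k\|x_k-\bar x\|>0$.

Choose unit functionals $u_k'$ with $u_k'(x_k-\bar x)=\|x_k-\bar x\|$. We may assume that they converge weakly to some $u'$. Then

$$(u_k'-u')(x_k)=\|x_k-\bar x\|+o(1).$$

Hence, after discarding finitely many terms, the weakly null functionals $u_k=(u_k'-u')/2$ satisfy

$$\|u_k\|\le1,\qquad u_k(x_k)\ge\varepsilon>0. \tag{6}$$

We may also assume that $f_i^{\bar w}(x_k)\to y_i\in(-\infty,+\infty]$ for each $i$. Let $J=\{i:y_i<+\infty\}$. For each $x\in X_0$, some index $i$ satisfies $f_i^{\bar w}(x_k)\le f_i^{\bar w}(x)+\delta_k$ for infinitely many $k$. Thus $J\ne\emptyset$ and

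$$\max_{i\in J}\,[f_i^{\bar w}(x)-y_i]\ge0,\qquad\forall x\in X_0. \tag{7}$$

*Step 3. Nearby scalarizations.* We claim that there are a nonempty $I\subset J$ and $\bar z\in Z_I$ such that

$$\theta_I(y_I-z)-\sigma_I(\bar w,z)\le2|z-\bar z|^\beta,\qquad\forall z\in R^I. \tag{8}$$

The left side is unchanged when a multiple of $e$ is added to $z$. So it suffices to find $\bar z\in R^I$. Write $\zeta=z-\bar z$.

If $\beta=1$, take $I=J$ and $\bar z=y_I$. By (7), $\sigma_I(\bar w,z)\ge-|\zeta|$. Also $\theta_I(y_I-z)\le|\zeta|$, and (8) follows.

If $\beta=2$, then (7) allows us to separate the convex set $f_J^{\bar w}(X_0)+R_+^J$ from $y_J-\operatorname{int}R^J_+$. This gives a probability vector $\xi$, with support $I\subset J$, such that

$$\sum_{i\in I}\xi_i[f_i^{\bar w}(x)-y_i]\ge0,\qquad \forall x\in X_0.$$

Take $\bar z_i=y_i-\log\xi_i$. By the Jensen inequality, for $x\in X_0$,

$$\theta_I(f_I^{\bar w}(x)-z)=\log\sum_{i\in I}\xi_i\exp[f_i^{\bar w}(x)-y_i-\zeta_i]\ge-\langle\xi,\zeta\rangle.$$

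On the other hand, the Hessian of $\theta_I$ is bounded above by the identity, so

$$\theta_I(y_I-z)=\log\sum_{i\in I}\xi_i\exp(-\zeta_i)\le-\langle\xi,\zeta\rangle+|\zeta|^2/2.$$

This proves (8).

*Step 4. The contradiction.* Testing the infimum at $x_k$ and using (6), we obtain

$$\limsup_k\sigma_I(\bar w+tu_k,z)\le\theta_I(y_I-z)-\varepsilon t.$$

By weak upper semicontinuity, the left side is also at most $\sigma_I(\bar w,z)$. With (8), these two bounds give

$$\limsup_k\sigma_I(\bar w+tu_k,z)\le\sigma_I(\bar w,z)-(\varepsilon t-2|z-\bar z|^\beta)_+.$$

For the other index sets, we use only weak upper semicontinuity. The Fatou lemma applies by (4), and $\dim Z_I\le l-1$. Hence there is $c_1>0$ such that, for small $t>0$,

$$\limsup_kV(\bar w+tu_k)\le V(\bar w)-\int_{Z_I}(\varepsilon t-2|z-\bar z|^\beta)_+\,d\nu_I\le V(\bar w)-c_1t^{1+(l-1)/\beta}.$$

In view of (3), this contradicts (5) for small $t$. □

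We turn to the converse implications, which need no restriction on $l$.

**Proposition 2.3.** Let $\mathcal X$ have $(S_q)$. There is a meager set $N_1\subset\mathcal X^*$ such that, for $w\notin N_1$, each of the following implies $w\in\Omega$:

(i) every $f_i^w$ is level-bounded on $X_0$;

(ii) $\mathrm{WE}(w)$ is nonempty and bounded.

**Proof.** Let $\varphi$ be one of the countably many functions

$$f_i,\qquad \varphi_{i,n}=\max\{f_i,\ \max_jf_j-n\},\qquad i=1,\dots,l,\quad n=1,2,\dots.$$

The sets $D_k=\{w:\varphi-w\ge-k\text{ on }X_0\}$, $k=1,2,\dots$, are closed and convex. Their boundaries are nowhere dense. If $w\in\operatorname{int}D_k$, then $\varphi-w\ge a\|\cdot\|-k$ on $X_0$ for some $a>0$.

Now apply Propositions 2.1 and 2.2 to the single objective $\varphi$, which is permitted since $1<q$. We obtain a meager set $N_1$ with the following property. If $w\notin N_1$ and one of the functions $\varphi-w$ is bounded below on $X_0$, then it has a lower bound of the form (2) and attains its minimum on $X_0$.

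It remains to show that each $f_i^w$ is bounded below on $X_0$. Under (i), this follows from the standing assumptions.

Assume (ii), and take $\bar x\in\mathrm{WE}(w)$. Then $\max_jf_j^w\ge\min_jf_j^w(\bar x)$ on $X_0$. So $\varphi_{i,n}-w$ is bounded below and has a minimizer $x_n$, which is necessarily weakly efficient. For any $y\in X_0$ and all large $n$,

$$f_i^w(y)=\varphi_{i,n}(y)-w(y)\ge f_i^w(x_n)\ge\inf_{\mathrm{WE}(w)}f_i^w.$$

The last infimum is finite because $\mathrm{WE}(w)$ is bounded. □

**Proposition 2.4.** Let (P) be convex, with a Slater point $x_0$. Then $f_i^w$ is level-bounded on $X_0$ if and only if it is level-bounded on every $X_v$, $v\in K$.

**Proof.** Given $v\in K$, choose $\tau\in(0,1)$ with $(1-\tau)g(x_0)+\tau v\in-K$. The map $x\mapsto(1-\tau)x_0+\tau x$ sends each sublevel set of $f_i^w$ in $X_v$ into a sublevel set in $X_0$. This proves necessity. For sufficiency, take $v=0$. □

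We can now state the characterization.

**Theorem 2.1.** Assume (H). There is a meager set $N\subset\mathcal X^*$ such that, for every $w\notin N$, the following are equivalent:

(a) $\mathrm{WE}(w)$ is nonempty and norm compact;

(b) $\mathrm{WE}(w)$ is nonempty and bounded;

(c) every $f_i^w$ is level-bounded on $X_0$;

(d) $w\in\Omega$ and $(\mathrm P^w)$ is well posed.

If (P) is convex and has a Slater point, these are also equivalent to:

(e) every $f_i^w$ is level-bounded on every $X_v$, $v\in K$.

**Proof.** Take $N=N_1\cup(\Omega\setminus G)$, which is meager by Propositions 2.1–2.3. Clearly (d) implies (a) and (c), and (a) implies (b). Each of (b) and (c) gives $w\in\Omega$, and hence $w\in G$. The last assertion is Proposition 2.4. □

The level-boundedness condition of Ref. 4 for the unperturbed objective can be described as follows.

**Corollary 2.1.** Assume (H), and let (P) be convex with a Slater point. Then every $f_i$ is level-bounded on every $X_v$ if and only if $\mathrm{WE}(w)$ is nonempty and compact for generic $w$ in some neighborhood of $0$.

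**Proof.** Suppose that $f_i$ is level-bounded on $X_0$, and fix $y_0\in X_0$. Choose $\rho>0$ such that $f_i(x)\ge f_i(y_0)+1$ for feasible $x$ with $\|x-y_0\|\ge\rho$. By convexity, $f_i(x)\ge f_i(y_0)+\|x-y_0\|/\rho$ for such $x$. If this holds for all $i$, then $0\in\Omega$, and Theorem 2.1 applies on the open set $\Omega$.

Conversely, Theorem 2.1 shows that $\Omega$ is dense in a neighborhood of $0$. Since $\Omega$ is open and convex, $0\in\Omega$. Now use Proposition 2.4. □

**Remark 2.1.**

(i) In $R^n$, Theorem 2.1 applies to every $l$ without any convexity, so it covers mixed-integer and complementarity constraints. There $G=\Omega$. Hence $N$ is a countable union of boundaries of convex sets and has Lebesgue measure zero. For convex problems in $R^n$, Ref. 4 shows that no exceptional set is needed.

(ii) In infinite dimensions, the Slater point cannot be omitted from (e). Take $X=\ell_2$, $f=0$, $K=R_+$, and $g(x)=\sum_kx_k^2/k^2$. Then $\mathrm{WE}(w)=\{0\}$ for all $w$. But $f^w$ is never level-bounded on the symmetric unbounded set $X_1$.

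## 3. Sharpness of the Bounds on the Number of Objectives

In this section, $1<p<\infty$ and $q=p'$. We write $w_k$ for the coordinates of $w\in\ell_q$ and $e_k$ for the unit vectors.

In the counterexamples, each coordinate $w_k$ removes noncompactness from a ball of scalarization parameters. The functions constructed next shrink these balls so that they never cover the parameter set.

**Proposition 3.1.** Suppose that $s\ge1$ and $q\le s+1$, or that $0<s<1$ and $q<s+1$. There are convex functions $L_n:\ell_q\to R$, with $L_n$ depending only on $w_1,\dots,w_n$, such that:

(i) $0=L_0\le L_1\le\cdots$, and $L_n(w)=L_{n-1}(w)$ if $w_n=0$;

(ii) $\sup_nL_n$ is bounded on bounded sets;

(iii) $\sum_{k=1}^n(L_{k-1}(w)+w_k-L_n(w))_+^s\le1/2$ for all $n$ and $w$.

**Proof.** *Case $s\ge1$.* Define recursively

$$S_n(w,\lambda)=\sum_{k=1}^n(L_{k-1}(w)+w_k-\lambda)_+^s,$$

$$L_n(w)=\min\{\lambda\ge L_{n-1}(w):S_n(w,\lambda)\le1/2\}.$$

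The minimum exists, because $S_n(w,\cdot)$ is continuous, nonincreasing, and eventually zero. If $L_0,\dots,L_{n-1}$ are convex, then $S_n$ is jointly convex. The epigraph of $L_n$ is described by the two convex inequalities in its definition, so $L_n$ is convex. Properties (i) and (iii) follow from the construction.

For (ii), fix $w$ and put $A_n=\sum_{k=1}^n(L_{k-1}+w_k-L_n)_+^{s+1}$, with $A_0=0$. Since $S_n(w,\lambda)>1/2$ for $L_{n-1}\le\lambda<L_n$, we have

$$A_{n-1}+(w_n)_+^{s+1}-A_n=(s+1)\int_{L_{n-1}}^{L_n}S_n(w,\lambda)\,d\lambda\ge L_n-L_{n-1}.$$

Summation gives $L_n(w)\le\sum_k|w_k|^{s+1}\le\|w\|_q^{s+1}$.

*Case $s<1$.* Let $M=2/(s+1-q)>1$ and $L_n(w)=M\sum_{k\le n}|w_k|^q$. Only (iii) needs proof. Put $T_k=\sum_{j=k}^n|w_j|^q$, with $T_{n+1}=0$. If the $k$th term in (iii) is positive, then $w_k>MT_k\ge Mw_k^q$. Hence $w_k<1$ and $T_k<1/M$. That term is at most

$$w_k^s=w_k^q\,w_k^{s-q}\le(T_k-T_{k+1})(MT_k)^{s-q}\le\int_{T_{k+1}}^{T_k}(M\tau)^{s-q}\,d\tau.$$

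So the sum is at most $\int_0^{1/M}(M\tau)^{s-q}d\tau=1/2$. □

Let $m\ge1$ be an integer and let $\beta\in\{1,2\}$. Assume that $s=m/\beta$ satisfies the hypothesis of Proposition 3.1. Let $\{\zeta_k\}$ be dense in the closed unit ball $B$ of $R^m$. On $\ell_q\times R^m$, define

$$\Psi(w,\zeta)=\|w\|_q^q+\sup_{k\ge1}\max\{L_k(w),\ L_{k-1}(w)+w_k-|\zeta-\zeta_k|^\beta\}. \tag{9}$$

This function is convex in $w$ and is at least $\|w\|_q^q$. It is bounded for bounded $w$, uniformly in $\zeta$. So it is continuous in $w$, and its subdifferential $\partial_w\Psi(w,\zeta)\subset\ell_p$ is nonempty.

**Proposition 3.2.** There is a dense $G_\delta$ set $\Gamma\subset\ell_q$ such that, for $w\in\Gamma$, no compact subset of $\ell_p$ meets all the sets $\partial_w\Psi(w,\zeta)$, $\zeta\in B$.

**Proof.** Let $U_j$ be the open set of those $w$ for which

$$\Psi(w,\zeta)-\Psi(w-te_k,\zeta)>t/2 \tag{10}$$

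for some $k>j$, $\zeta\in B$, and $t>0$. We show that $U_j$ is dense.

Let $w$ be supported in $\{1,\dots,n\}$, and let $t>0$. Consider the balls with centers $\zeta_k$ and radii $(L_{k-1}(w)+w_k-L_n(w))_+^{1/\beta}$, for $k\le n$. By Proposition 3.1(iii), their total volume is at most half that of $B$. Choose $\zeta\in B$ outside them. By Proposition 3.1(i),

$$\Psi(w,\zeta)=\|w\|_q^q+L_n(w).$$

Choose $k>\max\{j,n\}$ with $|\zeta-\zeta_k|^\beta<t/2$. Then

$$\Psi(w+te_k,\zeta)\ge\|w\|_q^q+L_n(w)+t-|\zeta-\zeta_k|^\beta>\Psi(w,\zeta)+t/2.$$

Thus $w+te_k\in U_j$, which proves density.

Put $\Gamma=\bigcap_jU_j$. Inequality (10) forces $x_k>1/2$ for every $x\in\partial_w\Psi(w,\zeta)$. For $w\in\Gamma$, this happens for arbitrarily large $k$. But on a compact subset of $\ell_p$, the coordinates tend to zero uniformly. □

**Theorem 3.1.** Let $\mathcal X$ contain a closed subspace isomorphic to $\ell_p$, and let $q=p'$. Assume one of the following:

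(i) $l\ge q$;

(ii) $l\ge2q-1$ and $(l,p)\ne(2,3)$.

Then there is a problem (P) with $l$ continuous objectives and a Slater point, convex in case (ii), with the following properties. Every $f_i^w$ is level-bounded on $X$ for every $w\in\mathcal X^*$. Nevertheless, $\mathrm{WE}(w)$ is not compact for generic $w$ in a neighborhood of $0$.

**Proof.** Put $m=l-1$. Take $\beta=1$ in case (i) and $\beta=2$ in case (ii). Then $m\ge1$, and Proposition 3.1 applies to $s=m/\beta$.

It suffices to work in $\ell_p\times R^m$. Indeed, this space is isomorphic to a closed subspace of $\mathcal X$. Restriction of functionals to that subspace is a continuous open map, so preimages of meager sets are meager.

Take $Y=R$, $K=R_+$, and $g\equiv-1$. Let $a_1,\dots,a_l$ be the vertices of a simplex in $R^m$ containing $2B$. The objectives will be

$$f_i(x,y)=F(x,y)-\langle a_i,y\rangle.$$

We choose $X$ and $F$ so that the following holds whenever $(w,\omega)\in\ell_q\times R^m$ and $|\omega|<1$:

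$$\text{for each }\zeta\in B,\text{ some }(x,y)\in\mathrm{WE}(w,\omega)\text{ has }x\in\partial_w\Psi(w,\zeta). \tag{11}$$

By Proposition 3.2, $\mathrm{WE}(w,\omega)$ is then noncompact for $w\in\Gamma$ and $|\omega|<1$.

*Case (i).* Let $X=\ell_p\times B$ and $F(x,y)=\sup_w[w(x)-\Psi(w,y)]$. Both $\Psi$ and $F$ are 1-Lipschitz in their second variable. Let $\zeta\in B$ and $x\in\partial_w\Psi(w,\zeta)$, so that $F(x,\zeta)-w(x)=-\Psi(w,\zeta)$.

Given $(x',y')\in X$, choose $i$ with $-\langle a_i,y'-\zeta\rangle\ge2|y'-\zeta|$. The $i$th perturbed objective at $(x',y')$ exceeds its value at $(x,\zeta)$ by at least

$$\Psi(w,\zeta)-\Psi(w,y')-\langle\omega,y'-\zeta\rangle+2|y'-\zeta|\ge0.$$

So $(x,\zeta)$ is weakly efficient, and (11) holds.

*Case (ii).* By (9), the function $\Phi(w,\zeta)=\Psi(w,\zeta)+|\zeta|^2$ is jointly convex. It is bounded on bounded sets, hence continuous. Let $X=\ell_p\times R^m$, and let $F$ be the Fenchel conjugate of $\Phi$.

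For $\zeta\in B$, take $(x,y)\in\partial\Phi(w,\zeta)$. Then $x\in\partial_w\Psi(w,\zeta)$, and $(x,y)$ minimizes

$$(x',y')\mapsto F(x',y')-w(x')-\langle\zeta,y'\rangle.$$

Since $\zeta-\omega\in2B$, this function is a convex combination of the perturbed objectives. So $(x,y)$ is weakly efficient, and (11) holds.

In both cases, the bound $\Psi\ge\|w\|_q^q$ makes $F$ finite and bounded on bounded sets. Convexity, together with the Lipschitz property in case (i), then gives continuity. Finally, $\Psi$ is bounded on bounded sets, so $F$ grows superlinearly on $X$. Thus all perturbed objectives are level-bounded. □

The space $L_p[0,1]$ contains isomorphic copies of $\ell_p$ and $\ell_2$. So Theorems 2.1 and 3.1 yield the next result.

**Corollary 3.1.** Let $\mathcal X$ be an infinite-dimensional Hilbert space with $q=2$, or $\ell_p$ with $q=p'$, or $L_p[0,1]$ with $q=\min\{p',2\}$.

(i) Conditions (a) and (c) of Theorem 2.1 are generically equivalent for every problem (P) with $l$ objectives if and only if $l<q$.

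(ii) Suppose that $(l,q)\ne(2,3/2)$. They are generically equivalent for every convex problem (P) with $l$ objectives if and only if $l<2q-1$.

**Remark 3.1.** The excluded case is $l=2$, $p=3$. There $s=1/2$ and $q=s+1$, so neither argument for Proposition 3.1 applies. We have not settled this case. Also, Theorem 3.1 concerns a functional common to all objectives. We make no sharpness claim for independent perturbations of the objectives.

## 4. Applications to Penalty Methods

Let $\pi(x)=d_{-K}(g(x))$ be the distance from $g(x)$ to $-K$, and fix $\gamma\ge1$. Following Ref. 4, consider

$$(\mathrm P_r^w)\qquad\min\{f^w(x)+r\pi(x)^\gamma e:x\in X\},\qquad r>0.$$

Denote its weakly efficient set by $\mathrm{WE}_r(w)$. By the Hahn–Banach theorem,

$$\pi=\sup\{\mu\circ g:\mu\in K^*,\ \|\mu\|\le1\}.$$

So $\pi$ is lsc, and it is convex when (P) is convex. The next theorem is a generic infinite-dimensional counterpart of Corollary 3.1 of Ref. 4.

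**Theorem 4.1.** Let $\mathcal X$ have $(S_q)$. Let (P) be convex with a Slater point $x_0$, and let $l<2q-1$. For every $w$ outside a meager set, if $\mathrm{WE}(w)$ is nonempty and bounded, then:

(i) There is $\bar r>0$ such that $\mathrm{WE}_r(w)$ is nonempty for all $r\ge\bar r$, and compact for all integers $r\ge\bar r$.

(ii) If $r_k\to+\infty$ and $x_k\in\mathrm{WE}_{r_k}(w)$, then $\{x_k\}$ is relatively norm compact, and its limit points lie in $\mathrm{WE}(w)$.

**Proof.** Exclude the meager sets given by Theorem 2.1 for (P) and for the penalty problems with integer $r$. Then $w\in G$. In particular, there are $a,b>0$ with

$$f_i^w(y)-f_i^w(x_0)\ge a\|y-x_0\|-b,\qquad\forall y\in X_0,\ i=1,\dots,l.$$

We restore feasibility by Robinson's device (Ref. 15). Choose $\rho>0$ so that the closed ball of radius $2\rho$ around $g(x_0)$ lies in $-K$. For $x\in X$, put

$$\tau=\pi(x)/(\rho+\pi(x)),\qquad\tilde x=(1-\tau)x+\tau x_0.$$

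Then $\tilde x\in X_0$. This is clear if $\pi(x)=0$. Otherwise, write $g(x)=-\kappa+u$ with $\kappa\in K$ and $\|u\|\le2\pi(x)$. The claim follows from the $K$-convexity of $g$, since

$$(1-\tau)g(x)+\tau g(x_0)=-(1-\tau)\kappa+\tau[g(x_0)+\rho u/\pi(x)]\in-K.$$

We have $x-x_0=(1+\pi(x)/\rho)(\tilde x-x_0)$. Convexity therefore gives

$$f_i^w(x)-f_i^w(x_0)\ge a\|x-x_0\|-b(1+\pi(x)/\rho),\qquad\forall x\in X. \tag{12}$$

(i) Take $\bar r=b/\rho$ and note that $\pi\le1+\pi^\gamma$. By (12), each penalized objective is level-bounded for $r\ge\bar r$. It is also lsc and convex, so it attains its minimum by reflexivity. Hence $\mathrm{WE}_r(w)\neq\emptyset$. Compactness for integer $r$ follows from Theorem 2.1.

(ii) For each $k$, some $i$ satisfies $f_i^w(x_k)+r_k\pi(x_k)^\gamma\le f_i^w(x_0)$. By (12), $\{x_k\}$ is bounded and $\pi(x_k)\to0$. Hence $\tau_k\to0$ and $\|\tilde x_k-x_k\|\to0$.

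The values $f_i^w(x_k)$ are bounded below, so convexity gives $f^w(\tilde x_k)\le f^w(x_k)+\delta_ke$ with $0\le\delta_k\to0$. For every $y\in X_0$, the weak efficiency of $x_k$ provides an index $i$ with

$$f_i^w(y)\ge f_i^w(x_k)+r_k\pi(x_k)^\gamma\ge f_i^w(\tilde x_k)-\delta_k.$$

Thus $\tilde x_k\in W_{\delta_k}(w)$, and the well-posedness of $(\mathrm P^w)$ completes the proof. □

**Remark 4.1.** In the convex examples of Theorem 3.1, the penalty term vanishes and $\mathrm{WE}(w)$ is nonempty and bounded. Both conclusions of Theorem 4.1 fail there on a nonmeager set. So the bound on $l$ is exact for this theorem too, in the cases covered by Corollary 3.1(ii).
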